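\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eopt}{\epsilon^{\star}}
\newcommand{\eseq}{\epsilon_{\mathrm{seq}}}

\begin{document}

\title{Near-optimal sequential decoding with rank-one tests for pure-state and noisy multiple access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde and Guha proposed a receiver for the pure-interference bosonic multiple access channel that tests the codeword pairs one after another, using displacements and a non-destructive vacuum-or-not measurement. Their rate region contains a min-entropy, and they conjectured that the receiver attains the whole coherent-state region of Yen and Shapiro. We derive this conjecture from a statement about individual codes: whenever the received codewords are pure, for any number of senders and any order of testing, the average error probability of their decoder is at most six times that of the best measurement. We then remove the purity assumption. Our second decoder repeatedly tests a random state from an arbitrary pure-state decomposition of the codewords. In the limit of many tests its average error probability is at most four times the minimum, and the factor four is exact for this decoder. Consequently the same optical components, preceded by a fixed Gaussian unitary, attain the rate regions of Gaussian modulation with thermal noise and with squeezed inputs. The optical receivers assume an ideal vacuum-or-not measurement, and they use exponentially many tests.
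\end{abstract}

A quantum coding theorem guarantees that some measurement recovers the transmitted message, but it rarely says how to build that measurement. The theorem of Holevo, Schumacher, and Westmoreland \cite{H98,SW97} is an example, as is its application to the pure-loss bosonic channel \cite{GGLMSY04}. It is therefore useful to know how much is lost when the receiver may perform only a few kinds of elementary operations.

Lloyd, Giovannetti, and Maccone showed that a sequence of yes/no measurements, interleaved with typical projections, reaches the Holevo rate \cite{LGM11,GLM12}. For the pure-loss channel, Wilde, Guha, Tan, and Lloyd needed only the tests
\begin{equation}
\{\ket{\phi_m}\bra{\phi_m},\ I-\ket{\phi_m}\bra{\phi_m}\},
\label{eq:test}
\end{equation}
where $\ket{\phi_m}$ is the received codeword for message $m$ \cite{WGTL12}. For a coherent-state codeword, (\ref{eq:test}) amounts to two displacements and a non-destructive ``vacuum-or-not'' measurement.

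The situation with several senders is less complete. In the pure-interference channel $\hat c=\sqrt{\eta_1}\,\hat a_1+\sqrt{\eta_2}\,\hat a_2$, with $\eta_1+\eta_2=1$ and photon budgets $E_1,E_2$, the coherent-state capacity region is \cite{YS05}
\begin{gather}
R_1\le g(\eta_1E_1),\qquad R_2\le g(\eta_2E_2),\nonumber\\
R_1+R_2\le g(\eta_1E_1+\eta_2E_2),
\label{eq:YS}
\end{gather}
where $g(x)=(x+1)\log_2(x+1)-x\log_2x$. Wilde and Guha \cite{WG12} proved that, on a two-sender channel with pure outputs, the tests (\ref{eq:test}) achieve
\begin{gather}
R_1\le H_{\min}(B|X_2),\qquad R_2\le H(B|X_1),\nonumber\\
R_1+R_2\le H(B),
\label{eq:WG}
\end{gather}
and also the region with the senders exchanged. The convex hull of the two regions equals (\ref{eq:YS}) only for some parameter values. They conjectured that their receiver always attains (\ref{eq:YS}). They also asked for optical receivers for squeezed inputs, for thermal noise, and for broadcast and interference channels, where the states to be distinguished are mixed.

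Much more is known for unrestricted measurements. Winter found the capacity region of the classical-quantum multiple access channel \cite{W01}. Simultaneous decoders were given for two senders in \cite{FHSSW12,S11}, and for any number of senders by Sen \cite{S21a,S21b}; see \cite{W26} for a recent treatment that includes (\ref{eq:YS}). These decoders use square-root measurements, typical projections, or tilted subspaces. Likewise, the sequential decoder of \cite{W13} uses optimized hypothesis tests. None of these results concerns the bare tests (\ref{eq:test}), and to our knowledge (\ref{eq:WG}) has remained the best result for them.

In this paper, we compare a sequential decoder directly with the best measurement for the same code. Let $\eopt$ be the minimum average error probability of the code. We prove the following.
\begin{itemize}
\item If the received codewords are pure, then the decoder of \cite{WG12} errs with probability at most $6\eopt$. It thus achieves the full capacity region for any number of senders, and it preserves the error exponent of every sequence of codes. This settles the conjecture.
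\item For arbitrary received codewords, a randomized sequence of rank-one tests errs with probability at most $4\eopt$ in the limit of many tests. The tested vectors may come from \emph{any} pure-state decomposition of the codewords. Weakening the tests brings the factor arbitrarily close to $2$, and we determine the exact factor at every strength.
\item A displaced thermal state is a mixture of coherent states. The second result therefore yields vacuum-or-not receivers for thermal noise, for squeezed inputs, and for broadcast and interference channels with coherent-state codewords.
\end{itemize}
The rate regions themselves are known, and we import the existence of good codes from the works above. Our contribution is that rank-one tests decode them.

The closest precedent for such a comparison is the theorem of Barnum and Knill that the square-root measurement errs with probability at most $2\eopt$ \cite{BK02}. Their use of the Cauchy--Schwarz inequality against an optimal measurement is the model for a step in our second proof. Our first proof uses a variant of the quantum union bound \cite{S11,G15,OV22}. Escobar and Pechan \cite{EP25} compare in the other direction, bounding the square-root measurement by means of the tests (\ref{eq:test}) and pairwise overlaps. Watts and Bostanci \cite{WB22} showed that randomly chosen projective measurements are gentle and find a likely event with constant probability; our second decoder is a process of that type. Other structured measurements include a minimum-error receiver for coherent states that relies on an ancillary quantum computer \cite{SGD13}, and a weak-measurement implementation of the square-root measurement on group orbits \cite{WVGL26}.

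Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:pure} and~\ref{sec:mixed} present the two decoders, whose error analyses are in Appendix~\ref{app:main}. Section~\ref{sec:optics} turns them into optical receivers. Section~\ref{sec:examples} illustrates the gain over (\ref{eq:WG}) and gives lower bounds on the constants, and Section~\ref{sec:conc} lists what remains open.

\section{Notation and Definitions}
\label{sec:notation}

Hilbert spaces are separable and may be infinite dimensional. For a unit vector $\ket{\phi}$ we write $\phi=\ket{\phi}\bra{\phi}$. Entropies are von Neumann entropies in bits. An \emph{ensemble} $\{p_m,\rho_m\}_{m=1}^N$ consists of finitely many density operators with probabilities $p_m>0$. Its minimum error probability is
\[
\eopt\equiv1-\sup_{\{\Lambda_m\}}\sum_mp_m\Tr\{\Lambda_m\rho_m\},
\]
where the supremum is over POVMs.

A multiple access channel with $k$ senders is a map $x=(x_1,\ldots,x_k)\to\rho_x$ into the states of a system $B$. A code of length $n$ consists of one codebook for each sender. Each message tuple $m=(m_1,\ldots,m_k)$ produces a state $\rho_m$ on $B^n$, and we identify the code with the uniform ensemble of these $N$ states. Error probabilities are averaged over the tuples. Rates $(R_1,\ldots,R_k)$ are \emph{achieved} by a decoder if there are codes with at least $2^{nR_i}$ messages for sender $i$ on which its error probability tends to zero.

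For $T\subseteq\{1,\ldots,k\}$, let $R(T)=\sum_{i\in T}R_i$ and $X_T=(X_i)_{i\in T}$. We write $R$ for the sum of all rates and $X$ for the tuple of all inputs. Given input distributions $q_1,\ldots,q_k$, entropies refer to the state
\[
\sum_xq_1(x_1)\cdots q_k(x_k)\,\ket{x}\bra{x}^X\otimes\rho_x^B .
\]
In the \emph{random code}, sender $i$ has $\lceil2^{nR_i}\rceil$ codewords whose letters are drawn independently from $q_i$.

\section{General scheme for pure-state outputs}
\label{sec:pure}

The \emph{one-pass decoder} for an ensemble $\{p_m,\phi_m\}_{m=1}^N$ performs the projective measurement (\ref{eq:test}) for $m=1,2,\ldots,N$, and outputs the first index that receives the answer ``yes.'' If there is none, it has made an error. Let $\eseq$ be its average error probability. This is the decoder of \cite{WG12}.

\begin{theorem}
\label{thm:pure}
Every ensemble of pure states with $p_1\ge\cdots\ge p_N$ satisfies
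\begin{equation}
\eseq\le6\,\eopt .
\label{eq:six}
\end{equation}
In particular, (\ref{eq:six}) holds for every code for a pure-state multiple access channel with any number of senders, in whatever order the message tuples are tested. If the input alphabets are finite, then random codes with the one-pass decoder achieve all rates such that
\begin{equation}
R(T)<H(B|X_{T^c})\quad\text{for all nonempty }T.
\label{eq:pure-region}
\end{equation}
\end{theorem}

\begin{proof}
We treat the codebooks and the decoder here, and defer the error analysis.

\textbf{Codebook Construction.} With finite alphabets, the output vectors span a finite-dimensional space. Since they are pure, $I(X_T;B|X_{T^c})=H(B|X_{T^c})$. By Lemma~\ref{lem:sen} of Appendix~\ref{app:lemmas}, the random code has $\E\,\eopt\to0$ under (\ref{eq:pure-region}).

\textbf{Sequential Decoding.} The tuples are equally likely, so they may be numbered in any order. The decoder is correct on tuple $m$ with probability
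\begin{equation}
\bigl|\bra{\phi_m}(I-\phi_{m-1})\cdots(I-\phi_1)\ket{\phi_m}\bigr|^2 .
\label{eq:pure-success}
\end{equation}
Appendix~\ref{app:main} derives (\ref{eq:six}) from this expression, and $\E\,\eseq\to0$ follows.

The analysis in \cite{WG12} replaces $\ket{\phi_m}$ by its image under typical projectors. Those projectors do not commute, and only one of the two conditional ones is used, which leaves a min-entropy. We instead replace $\ket{\phi_m}$ by $\Lambda_m\ket{\phi_m}$, where $\{\Lambda_m\}$ is an optimal POVM. That POVM appears only in the analysis.
\end{proof}

For two senders, (\ref{eq:pure-region}) is the interior of (\ref{eq:WG}) with $H(B|X_2)$ in place of $H_{\min}(B|X_2)$. Since $\eopt\le\eseq\le6\eopt$ code by code, we also obtain the following.

\begin{corollary}
\label{cor:exponent}
On a pure-state multiple access channel, under any input constraints, restricting the receiver to the one-pass decoder changes neither the capacity region nor the exponent of the average error probability of any sequence of codes.
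\end{corollary}

\section{General scheme for mixed-state outputs}
\label{sec:mixed}

Now let $\{p_m,\rho_m\}_{m=1}^N$ be any ensemble. For each $m$, fix a probability measure $\nu_m$ on unit vectors such that
\begin{equation}
\rho_m=\int\ket{\psi}\bra{\psi}\,d\nu_m(\psi).
\label{eq:decomp}
\end{equation}
The vectors need not be orthogonal. For $\lambda\in(0,1]$, a \emph{test of strength $\lambda$} for $\psi$ is a binary measurement whose outcome ``no'' has Kraus operator $I-\lambda\psi$. Its outcome ``yes'' then has effect $\lambda(2-\lambda)\psi$. The case $\lambda=1$ is the projective test (\ref{eq:test}).

In each round, the \emph{sampling decoder} draws a label $m'$ from $p$, draws $\psi$ from $\nu_{m'}$, and tests for $\psi$ with strength $\lambda$. The draws in different rounds are independent. At the first ``yes'' it stops and outputs that round's label. Let $\epsilon_t$ be the probability that it does not output the right message within $t$ rounds, and let $\epsilon_\infty=\lim_t\epsilon_t$. Finally, let $\delta_K=\sum_mp_m\delta_{K,m}$, where $1-\delta_{K,m}$ is the sum of the $K$ largest eigenvalues of $\rho_m$.

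\begin{theorem}
\label{thm:mixed}
For every ensemble, every decomposition (\ref{eq:decomp}), every $\lambda\in(0,1]$, and all integers $t,K\ge1$,
\begin{equation}
\epsilon_t\le\frac{1}{2-\lambda}\left(4\eopt+4\delta_K+\frac{NK}{\lambda t}\right).
\label{eq:finite}
\end{equation}
Moreover, with $P_\star=1-\eopt$,
\begin{equation}
1-\epsilon_\infty\ge\frac{(2-\lambda)P_\star^2}{2-\lambda P_\star^2},
\qquad
\epsilon_\infty\le\frac{4}{2-\lambda}\,\eopt .
\label{eq:limit}
\end{equation}
For no $\lambda$ can the factor $4/(2-\lambda)$ be reduced.
\end{theorem}

\begin{proof}
\textbf{Sequential Decoding.} Let $r_m=p_m\rho_m$. Averaged over the draw, the answer ``no'' acts as the map
\begin{equation}
\mathcal N(A)=\E\{(I-\lambda\psi)A(I-\lambda\psi)\}.
\label{eq:N}
\end{equation}
By (\ref{eq:decomp}), the event that a round has label $m$ and answers ``yes'' has effect $\lambda(2-\lambda)r_m$. Summing over the message and the stopping round gives
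\begin{equation}
1-\epsilon_t=\lambda(2-\lambda)\sum_{m=1}^N\sum_{j=0}^{t-1}\Tr\{r_m\,\mathcal N^j(r_m)\}.
\label{eq:mixed-success}
\end{equation}
The same operator $r_m$ appears on both sides of $\mathcal N^j$. Hence (\ref{eq:mixed-success}) is a positive quadratic form, and any POVM supplies a lower bound on it. Appendix~\ref{app:main} carries this out and proves (\ref{eq:finite}) and (\ref{eq:limit}). The last assertion is proved in Section~\ref{sec:examples}.
\end{proof}

As $\lambda\to0$, the first bound in (\ref{eq:limit}) tends to $P_\star^2$, which is the Barnum--Knill guarantee for the square-root measurement. The receiver does not need randomness at run time: $\epsilon_t$ is an average over lists of $t$ tests, so some fixed list does at least as well. For random codes, the next result identifies how long the list must be.

\begin{corollary}
\label{cor:mixed-region}
Consider a multiple access channel with finite alphabets and finite-dimensional output, and any pure-state decompositions of the outputs. Let $\gamma>0$ and $R>0$, and suppose that
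\begin{equation}
R(T)<I(X_T;B|X_{T^c})\quad\text{for all nonempty }T.
\label{eq:mixed-region}
\end{equation}
On the random code, the sampling decoder with $\lambda=1$ and $t=\lceil2^{n[R+H(B|X)+\gamma]}\rceil$ has vanishing expected error probability. Conversely, take any decoder that performs at most $2^{n[R+H(B|X)-\gamma]}$ rank-one tests of any strengths, stops at the first ``yes,'' and decides from the stopping round. Its expected success probability on the random code vanishes.
\end{corollary}

\begin{proof}
Write $H=H(B|X)$, and let $\Pi_m$ be the typical projector of $\rho_m$ with width $\gamma/2$ from Appendix~\ref{app:typ}. With $K=\lfloor2^{n(H+\gamma/2)}\rfloor$ we have $\E\,\delta_K\to0$ and $NK/t\le2^k2^{-n\gamma/2}$. Lemma~\ref{lem:sen} and (\ref{eq:finite}) give the first claim.

For the converse, condition on any randomness in the decoder, and let $t$ be its number of tests. The effect of stopping in a given round has trace at most one, and the outcome with no ``yes'' contributes at most $1/N$ to the success probability. Since $\rho_m\le2^{-n(H-\gamma/2)}I+(I-\Pi_m)\rho_m$, the success probability is at most
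\[
\frac1N+\frac{t}{N}\,2^{-n(H-\gamma/2)}+\frac1N\sum_m\Tr\{(I-\Pi_m)\rho_m\}.
\]
Each term tends to zero in expectation.
\end{proof}

\section{Explicit receivers for bosonic multiple access channels}
\label{sec:optics}

Let $D(v)$ be the multimode displacement operator, so that $\ket{v}=D(v)\ket{0}$ is a coherent state. As in \cite{WGTL12,WG12}, the projective test for $\ket{v}$ has three steps:
\begin{enumerate}
\item Apply $D(-v)$ to the stored modes.
\item Measure $\{\ket0\bra0,\ I-\ket0\bra0\}$ jointly and non-destructively on these modes. The vacuum outcome means ``yes.''
\item After a ``no,'' apply $D(v)$.
\end{enumerate}
The same components give a test of strength $\lambda<1$. Prepare one extra mode in the coherent state $\ket{\beta}$ with $e^{-|\beta|^2}=\lambda$, and include it in Step~2. Then displace that mode by $-\beta$ and measure whether it is empty. Answer ``no'' only when Step~2 reports ``not vacuum'' and the extra mode is empty. The Kraus operator of this event is
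\[
\bra{\beta}\bigl(I-\ket0\bra0\otimes\ket0\bra0\bigr)\ket{\beta}=I-\lambda\ket0\bra0 ,
\]
as required. We call a receiver built from such tests a \emph{vacuum-or-not receiver}. Theorems~\ref{thm:pure} and~\ref{thm:mixed} now apply verbatim.

\begin{corollary}
\label{cor:optical}
Suppose that every state of a bosonic ensemble is a mixture of coherent states. Then the sampling decoder is a vacuum-or-not receiver, and it satisfies (\ref{eq:finite}) and (\ref{eq:limit}). If every state is a coherent state, then the one-pass decoder is a vacuum-or-not receiver, and it satisfies (\ref{eq:six}) when the states are tested in order of non-increasing probability.
\end{corollary}

To state rates, suppose that each sender displaces a fixed Gaussian state and that the channel is Gaussian. When sender $i$ chooses the real vector $u_i$, one use of the channel then delivers finitely many modes in the state
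\begin{equation}
D(v)\,\tau\,D(v)^\dagger,\qquad v=\sum_{i=1}^kL_iu_i ,
\label{eq:gauss}
\end{equation}
where $\tau$ is a fixed centered Gaussian state and the $L_i$ are real matrices. Every codeword of sender $i$ must obey $\frac1n\sum_{j=1}^n\|u_{i,j}\|^2\le E_i$, where $E_i>0$. Let $U_1,\ldots,U_k$ be independent centered Gaussian vectors with $\E\|U_i\|^2\le E_i$. Let $\tau_T$ be the average of $D(v)\tau D(v)^\dagger$ over $v=\sum_{i\in T}L_iU_i$.

\begin{theorem}
\label{thm:gauss}
For the channel (\ref{eq:gauss}), all rates with
\begin{equation}
R(T)<H(\tau_T)-H(\tau)\quad\text{for all nonempty }T
\label{eq:gauss-region}
\end{equation}
are achieved by applying one fixed Gaussian unitary to the output of each channel use, followed by a vacuum-or-not receiver with projective tests. For any $\gamma>0$, it suffices to use $\lceil2^{n[R+H(\tau)+\gamma]}\rceil$ tests. If $\tau$ is pure, the one-pass decoder suffices. If $\tau$ is a product of thermal or vacuum states, the Gaussian unitary is not needed.
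\end{theorem}

The proof is in Appendix~\ref{app:gauss}. For instance, let $k$ coherent-state senders reach one mode with transmissivities $\eta_i$, and let thermal noise add $\bar n$ photons to it. With circularly symmetric $U_i$, the region (\ref{eq:gauss-region}) reads
\begin{equation}
R(T)<g\Bigl(\bar n+\sum_{i\in T}\eta_iE_i\Bigr)-g(\bar n).
\label{eq:thermal}
\end{equation}
For $k=2$ and $\bar n=0$, the closure of (\ref{eq:thermal}) is (\ref{eq:YS}), and the decoder is that of Wilde and Guha. \emph{This proves their conjecture.} For $k=1$, the right side of (\ref{eq:thermal}) is the classical capacity of the thermal-noise channel \cite{GGCH14}. Displaced squeezed inputs, as considered in \cite{YS05}, are also of the form (\ref{eq:gauss}), with $E_i$ the photon budget left after squeezing. There the fixed unitary is a single-mode squeezer.

Corollary~\ref{cor:optical} also covers a receiver that wants only some of the messages. Suppose that coherent-state codewords pass through beamsplitters and thermal noise. Averaging the received state over the unwanted messages leaves a mixture of coherent states. Thus all rates achievable with coherent-state codewords on the bosonic broadcast \cite{GSE07} and interference \cite{GSW11} channels are achievable with vacuum-or-not receivers.

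\section{Examples}
\label{sec:examples}

Our first example measures the gain over (\ref{eq:WG}). Let $\eta_1E_1=\eta_2E_2=x$, and let sender~2 approach the rate $g(x)$. The region of \cite{WG12} allows sender~1 at most $\log_2(1+x)$, whereas Theorem~\ref{thm:gauss} allows $g(2x)-g(x)$. At $x=0.01$ these rates are $0.014$ and $0.061$ bits per use. Their ratio grows like $\ln(1/x)$ as $x\to0$.

The second example shows that the factor in Theorem~\ref{thm:mixed} is exact. Take two equally likely pure states with overlap $s\in(0,1)$, such as two coherent states. On their span we may write $\phi_\pm=\frac12(I\pm c\sigma_x+s\sigma_z)$ with $c=\sqrt{1-s^2}$, and $\eopt=(1-c)/2$. Let $\mathcal D=\mathrm{id}-\mathcal N$. From (\ref{eq:N}),
\begin{align*}
\mathcal D(I)&=\tfrac12\lambda(2-\lambda)(I+s\sigma_z),\\
\mathcal D(\sigma_x)&=\tfrac12\lambda(2-\lambda c^2)\,\sigma_x .
\end{align*}
Therefore $r_\pm=\phi_\pm/2$ equals $\mathcal D(Z_\pm)$, where
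\[
Z_\pm=\frac{I}{2\lambda(2-\lambda)}\pm\frac{c\,\sigma_x}{2\lambda(2-\lambda c^2)} .
\]
The sum over $j$ in (\ref{eq:mixed-success}) telescopes to $\Tr\{Z_\pm(r_\pm-\mathcal N^t(r_\pm))\}$. The map $\mathcal N$ is self-adjoint with spectrum in $[0,1]$ (Appendix~\ref{app:main}), so $\mathcal N^t\mathcal D\to0$. Hence
\[
1-\epsilon_\infty=\lambda(2-\lambda)\sum_\pm\Tr\{Z_\pm r_\pm\}=\frac12+\frac{(2-\lambda)c^2}{2(2-\lambda c^2)} .
\]
It follows that $\epsilon_\infty/\eopt=2(1+c)/(2-\lambda c^2)$, which tends to $4/(2-\lambda)$ as $s\to0$.

The third example shows that the constant in Theorem~\ref{thm:pure} cannot be lowered to $4$. Pulse-position modulation with $N$ slots and amplitude $\alpha$ has equally likely codewords
\[
\ket{\phi_m}=\sqrt s\,\ket{e_0}+\sqrt{1-s}\,\ket{e_m},\qquad s=e^{-|\alpha|^2},
\]
with $\ket{e_0},\ldots,\ket{e_N}$ orthonormal. The tests before the $m$th fix $\ket{e_m}$. Applied in order to $\ket{e_0}$, each of them multiplies its $e_0$-component by $1-s$. So the amplitude in (\ref{eq:pure-success}) is $1-s+s(1-s)^{m-1}$. Taking $s=5/(4N)$ and $N\to\infty$ gives
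\[
N\eseq=2\bigl[Ns-1+(1-s)^N\bigr]+O(Ns^2)\to\tfrac12+2e^{-5/4}.
\]
The Gram matrix has eigenvalues $1+(N-1)s$ and $1-s$. The square-root measurement therefore succeeds with probability
\[
\left[\frac{(N-1)\sqrt{1-s}+\sqrt{1+(N-1)s}}{N}\right]^2=1-\frac{1+o(1)}{4N}.
\]
Thus the best constant in (\ref{eq:six}) is at least $2+8e^{-5/4}>4.29$.

\section{Conclusion}
\label{sec:conc}

Rank-one sequential tests come within a constant factor of the minimum average error probability, in a single pass for pure codewords and by repeated sampling for mixed ones. For codes whose outputs are mixtures of coherent states, an ideal vacuum-or-not measurement and displacements are thus enough to attain every rate that any measurement attains.

Several questions remain. We have located the best one-pass constant only between $4.29$ and $6$, and our comparisons do not address the maximal error probability. We add nothing to the problem of building the vacuum-or-not measurement, for which an atom-assisted proposal exists \cite{OPJ13}, and we have not studied imperfections in it. Finally, Corollary~\ref{cor:mixed-region} shows that on random codes the exponential number of tests is inherent in stopping at the first successful rank-one test. It would be interesting to know whether tests of higher rank allow a comparable guarantee with far fewer rounds.

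\begin{thebibliography}{99}
\bibitem{H98} A.~S. Holevo, ``The capacity of the quantum channel with general signal states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, p.~269, 1998.
\bibitem{SW97} B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56, p.~131, 1997.
\bibitem{GGLMSY04} V.~Giovannetti, S.~Guha, S.~Lloyd, L.~Maccone, J.~H. Shapiro, and H.~P. Yuen, ``Classical capacity of the lossy bosonic channel: the exact solution,'' \emph{Phys. Rev. Lett.}, vol.~92, 027902, 2004.
\bibitem{LGM11} S.~Lloyd, V.~Giovannetti, and L.~Maccone, ``Sequential projective measurements for channel decoding,'' arXiv:1012.0106.
\bibitem{GLM12} V.~Giovannetti, S.~Lloyd, and L.~Maccone, ``Achieving the Holevo bound via sequential measurements,'' arXiv:1012.0386.
\bibitem{WGTL12} M.~M. Wilde, S.~Guha, S.-H. Tan, and S.~Lloyd, ``Explicit capacity-achieving receivers for optical communication and quantum reading,'' arXiv:1202.0518.
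\bibitem{YS05} B.~J. Yen and J.~H. Shapiro, ``Multiple-access bosonic communications,'' \emph{Phys. Rev. A}, vol.~72, 062312, 2005.
\bibitem{WG12} M.~M. Wilde and S.~Guha, ``Explicit receivers for pure-interference bosonic multiple access channels,'' arXiv:1204.0521.
\bibitem{W01} A.~Winter, ``The capacity of the quantum multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, p.~3059, 2001.
\bibitem{FHSSW12} O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen, and M.~M. Wilde, ``Classical communication over a quantum interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, p.~3670, 2012.
\bibitem{S11} P.~Sen, ``Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding,'' arXiv:1109.0802.
\bibitem{S21a} P.~Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\=adhan\=a}, vol.~46, 2021.
\bibitem{S21b} P.~Sen, ``Inner bounds via simultaneous decoding in quantum network information theory,'' \emph{S\=adhan\=a}, vol.~46, 2021.
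\bibitem{W26} M.~M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955.
\bibitem{W13} M.~M. Wilde, ``Sequential decoding of a general classical-quantum channel,'' \emph{Proc. R. Soc. A}, vol.~469, 20130259, 2013.
\bibitem{BK02} H.~Barnum and E.~Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.}, vol.~43, p.~2097, 2002.
\bibitem{G15} J.~Gao, ``Quantum union bounds for sequential projective measurements,'' \emph{Phys. Rev. A}, vol.~92, 052331, 2015.
\bibitem{OV22} R.~O'Donnell and R.~Venkateswaran, ``The quantum union bound made easy,'' in \emph{Proc. SOSA}, 2022.
\bibitem{EP25} S.~Escobar and A.~Pechan, ``Pretty good bounds on the worst-case pretty good measurement,'' arXiv:2508.19085.
\bibitem{WB22} A.~Bene Watts and J.~Bostanci, ``Quantum event learning and gentle random measurements,'' arXiv:2210.09155.
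\bibitem{SGD13} M.~P. da~Silva, S.~Guha, and Z.~Dutton, ``Achieving minimum-error discrimination of an arbitrary set of laser-light pulses,'' \emph{Phys. Rev. A}, vol.~87, 052320, 2013.
\bibitem{WVGL26} M.~West, V.~Visnevskyi, D.~Grinko, and M.~Larocca, ``Efficient pretty good measurements,'' arXiv:2612.07952.
\bibitem{GGCH14} V.~Giovannetti, R.~Garc\'ia-Patr\'on, N.~J. Cerf, and A.~S. Holevo, ``Ultimate classical communication rates of quantum optical channels,'' \emph{Nature Photonics}, vol.~8, p.~796, 2014.
\bibitem{GSE07} S.~Guha, J.~H. Shapiro, and B.~I. Erkmen, ``Classical capacity of bosonic broadcast communication and a minimum output entropy conjecture,'' \emph{Phys. Rev. A}, vol.~76, 032303, 2007.
\bibitem{GSW11} S.~Guha, I.~Savov, and M.~M. Wilde, ``The free space optical interference channel,'' in \emph{Proc. ISIT}, 2011.
\bibitem{OPJ13} D.~K.~L. Oi, V.~Poto\v{c}ek, and J.~Jeffers, ``Nondemolition measurement of the vacuum state or its complement,'' \emph{Phys. Rev. Lett.}, vol.~110, 210504, 2013.
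\bibitem{H73} A.~S. Holevo, ``Statistical decision theory for quantum systems,'' \emph{J. Multivariate Anal.}, vol.~3, p.~337, 1973.
\bibitem{YKL75} H.~P. Yuen, R.~S. Kennedy, and M.~Lax, ``Optimum testing of multiple hypotheses in quantum detection theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, p.~125, 1975.
\bibitem{AWL14} A.~Agaskar, C.~Wang, and Y.~M. Lu, ``Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities,'' in \emph{Proc. IEEE GlobalSIP}, 2014.
\bibitem{C23} H.-C. Cheng, ``Simple and tighter derivation of achievability for classical communication over quantum channels,'' \emph{PRX Quantum}, vol.~4, 040330, 2023.
\bibitem{Hbook} A.~S. Holevo, \emph{Quantum Systems, Channels, Information}. De Gruyter, 2012.
\end{thebibliography}

\appendices

\section{Typical Subspaces}
\label{app:typ}

We use typicality only to count tests. Let $H=H(B|X)$ be finite and let $\gamma>0$. The typical projector $\Pi_{x^n}$ of width $\gamma$ is the spectral projector of $\rho_{x^n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$ for the interval $[2^{-n(H+\gamma)},2^{-n(H-\gamma)}]$. Here each letter is a tuple of $k$ inputs. By definition, $\Pi_{x^n}$ commutes with $\rho_{x^n}$, and
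\[
\Tr\{\Pi_{x^n}\}\le2^{n(H+\gamma)},\qquad
\Pi_{x^n}\rho_{x^n}\le2^{-n(H-\gamma)}I .
\]
For i.i.d.\ letters, the weak law of large numbers gives $\E\Tr\{\Pi_{X^n}\rho_{X^n}\}\to1$.

\section{Useful lemmas}
\label{app:lemmas}

The first two lemmas are quoted from the literature.

\begin{lemma}[Random codes {\cite{S21a,S21b}, \cite[Thm.~6.1]{W26}}]
\label{lem:sen}
Consider a $k$-sender channel with finite alphabets and finite-dimensional output. If $R(T)<I(X_T;B|X_{T^c})$ for all nonempty $T$, then the random code satisfies $\E\,\eopt\to0$ as $n\to\infty$.
\end{lemma}

\begin{lemma}[Optimality conditions \cite{H73,YKL75}]
\label{lem:ykl}
An ensemble on a finite-dimensional space has a POVM $\{\Lambda_m\}$ attaining $\eopt$, and it satisfies $\Lambda_j(p_j\rho_j-p_m\rho_m)\Lambda_m=0$ for all $j$ and $m$.
\end{lemma}

The next lemma is a union bound in which the projectors are evaluated on a comparison vector $\chi$ of our choice. For $\chi=\phi$ it gives a bound of Gao's type \cite{G15}, and the telescoping argument is adapted from \cite{S11,OV22}. Define
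\[
\Gamma(u)=\begin{cases}4u(1-u),&0\le u\le1/2,\\1,&u>1/2.\end{cases}
\]
This function is non-decreasing and $4$-Lipschitz.

\begin{lemma}
\label{lem:union}
Let $\Pi_1,\ldots,\Pi_l$ be projectors, let $\phi$ be a unit vector, and let $v=(I-\Pi_l)\cdots(I-\Pi_1)\phi$. For every vector $\chi$,
\[
1-|\langle\phi|v\rangle|^2\le\Gamma\Bigl(\|\phi-\chi\|^2+\sum_{j=1}^l\|\Pi_j\chi\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Put $v_0=\phi$, $w_j=\Pi_jv_{j-1}$, and $v_j=v_{j-1}-w_j$. Then $\sum_jw_j=\phi-v$, and $\sum_j\|w_j\|^2=1-\|v\|^2$ by Pythagoras' theorem. Let $f=\sum_j\|\Pi_j\chi\|^2$. Using $2\re\langle a|b\rangle\le2\|a\|^2+\frac12\|b\|^2$, we find
\begin{align*}
2\re\langle\chi|\phi-v\rangle&=\sum_j2\re\langle\Pi_j\chi|w_j\rangle
\le2f+\tfrac12(1-\|v\|^2),\\
2\re\langle\chi|\phi+v\rangle&\le2\|\chi\|^2+\tfrac12(1+\|v\|^2)+\re\langle\phi|v\rangle .
\end{align*}
Adding the two lines and rearranging gives
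\[
\re\langle\phi|v\rangle\ge1-2\bigl(\|\phi-\chi\|^2+f\bigr).
\]
The claim follows because $1-(1-2u)^2=4u(1-u)$.
\end{proof}

\begin{lemma}
\label{lem:rank}
For every ensemble, POVM $\{\Lambda_m\}$, and $K\ge1$, there are operators $0\le Y_m\le\Lambda_m$ of rank at most $K$ with
\[
\sum_mp_m\Tr\{Y_m\rho_m\}\ge\sum_mp_m\Tr\{\Lambda_m\rho_m\}-\delta_K .
\]
\end{lemma}

\begin{proof}
Let $\Pi_m$ project onto eigenvectors of $\rho_m$ for its $K$ largest eigenvalues (or onto the whole space if its dimension is smaller). Let $Q_m$ project onto the range of $\Lambda_m^{1/2}\Pi_m$, and set $Y_m=\Lambda_m^{1/2}Q_m\Lambda_m^{1/2}$. Then $0\le Y_m\le\Lambda_m$, the rank of $Y_m$ is at most $K$, and $\Pi_mY_m\Pi_m=\Pi_m\Lambda_m\Pi_m$. Since $\rho_m-\Pi_m\rho_m\Pi_m$ is positive with trace $\delta_{K,m}$,
\begin{align*}
\Tr\{Y_m\rho_m\}&\ge\Tr\{Y_m\Pi_m\rho_m\Pi_m\}=\Tr\{\Lambda_m\Pi_m\rho_m\Pi_m\}\\
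&\ge\Tr\{\Lambda_m\rho_m\}-\delta_{K,m}.
\end{align*}
Averaging over $m$ finishes the proof.
\end{proof}

\section{Proofs of the main theorems}
\label{app:main}

\textbf{Error Analysis for Theorem~\ref{thm:pure}.} Both $\eseq$ and $\eopt$ are unchanged when we restrict to the span of the $\ket{\phi_m}$. Let $\{\Lambda_m\}$ be an optimal POVM on that span, and define
\begin{gather*}
W(j|m)=\bra{\phi_m}\Lambda_j\ket{\phi_m},\qquad e_m=1-W(m|m),\\
z_{jm}=|\bra{\phi_j}\Lambda_m\ket{\phi_m}|^2 .
\end{gather*}
Thus $\eopt=\sum_mp_me_m$ and $e_m=\sum_{j\ne m}W(j|m)$.

Apply Lemma~\ref{lem:union} to (\ref{eq:pure-success}) with $\chi=\Lambda_m\ket{\phi_m}$. Because $(I-\Lambda_m)^2\le I-\Lambda_m$, we have $\|\ket{\phi_m}-\chi\|^2\le e_m$. The monotonicity and Lipschitz property of $\Gamma$ then give
\begin{equation}
\eseq\le\sum_mp_m\Gamma(e_m)+4\sum_{j<m}p_mz_{jm}.
\label{eq:step1}
\end{equation}

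Fix $j<m$, so that $p_j\ge p_m$. We bound $z_{jm}$ in two ways. First, the Cauchy--Schwarz inequality gives
\begin{equation}
z_{jm}\le W(m|j)\,W(m|m)\le W(m|j).
\label{eq:z1}
\end{equation}
Second, placing the identity of Lemma~\ref{lem:ykl} between $\bra{\phi_j}$ and $\ket{\phi_m}$ gives
\[
p_jW(j|j)\bra{\phi_j}\Lambda_m\ket{\phi_m}=p_mW(m|m)\bra{\phi_j}\Lambda_j\ket{\phi_m}.
\]
Take squared moduli and apply the Cauchy--Schwarz inequality on the right. This yields $p_j^2W(j|j)^2z_{jm}\le p_m^2W(j|j)W(j|m)$, and so
\begin{equation}
(1-e_j)\,z_{jm}\le W(j|m).
\label{eq:z2}
\end{equation}
(If $W(j|j)=0$, then (\ref{eq:z2}) is trivial.) Writing $2=(1-e_j)+(1+e_j)$ and using (\ref{eq:z1}), (\ref{eq:z2}), and $p_m\le p_j$, we obtain
\[
2p_mz_{jm}\le p_m(1+e_m)W(j|m)+p_j(1+e_j)W(m|j).
\]
Summing over the pairs $j<m$ gives
\[
2\sum_{j<m}p_mz_{jm}\le\sum_mp_m(1+e_m)e_m .
\]
Substitution into (\ref{eq:step1}) shows that
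\[
\eseq\le\sum_mp_m\bigl[\Gamma(e_m)+2e_m+2e_m^2\bigr].
\]
For $e_m\le1/2$ the bracket equals $6e_m-2e_m^2$. For $e_m>1/2$ it equals $1+2e_m+2e_m^2$, which is at most $6e_m$ because $1\le2e_m$ and $e_m^2\le e_m$. Hence $\eseq\le6\eopt$.\ \rule{0.5em}{0.5em}

\medskip
\textbf{Error Analysis for Theorem~\ref{thm:mixed}.} We work in the real Hilbert space of self-adjoint Hilbert--Schmidt operators, with $\langle A,B\rangle=\Tr\{AB\}$. This way of treating random projections is familiar from randomized Kaczmarz methods \cite{AWL14}, and the variational step below is an analogue of the Dirichlet principle for reversible Markov chains.

Let $F=I-\lambda\psi$, so that $0\le F\le I$. The map $A\mapsto FAF$ is self-adjoint, and
\[
0\le\langle A,FAF\rangle=\|F^{1/2}AF^{1/2}\|_2^2\le\langle A,A\rangle .
\]
By averaging, $\mathcal N$ is self-adjoint with spectrum in $[0,1]$. Expanding (\ref{eq:N}), we also find that $\mathcal D=\mathrm{id}-\mathcal N$ satisfies
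\begin{equation}
\langle A,\mathcal D(A)\rangle=\E\bigl\{2\lambda\bra{\psi}A^2\ket{\psi}-\lambda^2\bra{\psi}A\ket{\psi}^2\bigr\}.
\label{eq:dirichlet}
\end{equation}

For $x\in[0,1]$ we have $(1-x)^t\le e^{-tx}\le1/(1+tx)$, and therefore
\[
\sum_{j=0}^{t-1}(1-x)^j\ge\frac{1}{x+1/t}.
\]
Let $\mathcal A=\mathcal D+t^{-1}\mathrm{id}$, a positive map with bounded inverse. The spectral theorem and (\ref{eq:mixed-success}) give
\begin{equation}
1-\epsilon_t\ge\lambda(2-\lambda)\sum_m\langle r_m,\mathcal A^{-1}(r_m)\rangle .
\label{eq:resolvent}
\end{equation}

Now take any POVM $\{\Lambda_m\}$, and let $Y_m$ be the operators of Lemma~\ref{lem:rank}. Put $P=\sum_m\langle r_m,Y_m\rangle\in[0,1]$. By the Cauchy--Schwarz inequality,
\begin{equation}
P^2\le\sum_m\langle r_m,\mathcal A^{-1}(r_m)\rangle\,\sum_m\langle Y_m,\mathcal A(Y_m)\rangle .
\label{eq:CS}
\end{equation}
We estimate the second sum with three observations. First, $\sum_mY_m^2\le\sum_mY_m\le I$. Second, $\sum_m\Tr\{Y_m^2\}\le NK$. Third, if $m'$ is the label drawn with $\psi$, then
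\begin{align*}
\E\sum_m\bra{\psi}Y_m\ket{\psi}^2&\ge\E\,\bra{\psi}Y_{m'}\ket{\psi}^2\\
&\ge\bigl(\E\,\bra{\psi}Y_{m'}\ket{\psi}\bigr)^2=P^2 .
\end{align*}
The last equality is (\ref{eq:decomp}). With (\ref{eq:dirichlet}), these facts give
\[
\sum_m\langle Y_m,\mathcal A(Y_m)\rangle\le2\lambda-\lambda^2P^2+NK/t .
\]
Combining this with (\ref{eq:resolvent}) and (\ref{eq:CS}), we arrive at
\begin{equation}
1-\epsilon_t\ge\frac{(2-\lambda)P^2}{2-\lambda P^2+NK/(\lambda t)} .
\label{eq:master}
\end{equation}
Consequently
\[
\epsilon_t\le\frac{2(1-P^2)+NK/(\lambda t)}{2-\lambda P^2+NK/(\lambda t)}\le\frac{4(1-P)+NK/(\lambda t)}{2-\lambda}.
\]
By Lemma~\ref{lem:rank}, the POVM can be chosen so that $P$ exceeds any given number below $P_\star-\delta_K$. This proves (\ref{eq:finite}). Since $\delta_K\to0$ as $K\to\infty$, letting $t\to\infty$ and then $K\to\infty$ in (\ref{eq:master}) and (\ref{eq:finite}) proves (\ref{eq:limit}).\ \rule{0.5em}{0.5em}

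\begin{remark}
The comparison operators need not form a POVM. Let $0\le S_m\le I$ be arbitrary operators of finite rank. In (\ref{eq:resolvent}), use $\langle r,\mathcal A^{-1}(r)\rangle\ge2\langle r,Y\rangle-\langle Y,\mathcal A(Y)\rangle$ with $Y=S_m/(2\lambda)$, and drop the negative term of (\ref{eq:dirichlet}). Letting $t\to\infty$ gives
\[
1-\epsilon_\infty\ge\Bigl(1-\frac\lambda2\Bigr)\sum_m\Bigl[2\langle r_m,S_m\rangle-\sum_l\langle r_l,S_m\rangle\Bigr],
\]
and hence
\[
\epsilon_\infty\le\frac\lambda2+\sum_m\Bigl[\Tr\{(I-S_m)r_m\}+\sum_{l\ne m}\Tr\{S_mr_l\}\Bigr].
\]
Apart from the term $\lambda/2$, this is Cheng's one-shot bound for the square-root measurement \cite{C23}; see also \cite[Prop.~2.2]{W26}.
\end{remark}

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

We use two standard facts \cite{Hbook}. Entropy and relative entropy are lower semicontinuous in trace norm. Also, by Williamson's theorem, there is a Gaussian unitary $G$ such that $G\tau G^\dagger$ is a product of thermal states, all of which are the vacuum when $\tau$ is pure. In particular $H(\tau)<\infty$. Fix rates satisfying (\ref{eq:gauss-region}).

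\textbf{Finite Alphabets.} For an integer $l\ge2$, clip each coordinate of $U_i$ to $[-l,l]$, round it toward zero to a multiple of $1/l$, and multiply it by $1-1/l$. The resulting vectors $U_i^{(l)}$ are independent and finitely supported. They satisfy $\E\|U_i^{(l)}\|^2<E_i$ and converge pointwise to $U_i$. Let $\tau_T^{(l)}$ be defined from them as $\tau_T$ is from the $U_i$. Strong continuity of $D(v)$ and dominated convergence give $\tau_T^{(l)}\to\tau_T$ in trace norm. Displacements preserve entropy and compose up to a phase, so the inputs $X_i=U_i^{(l)}$ have
\[
I(X_T;B|X_{T^c})=H(\tau_T^{(l)})-H(\tau).
\]
By lower semicontinuity, we can fix $l$ so that (\ref{eq:mixed-region}) holds for these inputs.

\textbf{Finite Dimension.} Let $\Pi_b$ project onto total photon number at most $b$, and consider the channel
\[
\mathcal C_b(\rho)=\Pi_b\rho\Pi_b+\Tr\{(I-\Pi_b)\rho\}\ket0\bra0 .
\]
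Its output is finite dimensional, and $\mathcal C_b(\rho)\to\rho$ in trace norm. Each $I(X_T;B|X_{T^c})$ is a finite average of relative entropies. So for large $b$, (\ref{eq:mixed-region}) still holds after $\mathcal C_b$ is applied to the output. Lemma~\ref{lem:sen} gives $\E\,\eopt\to0$ for the truncated outputs. An unrestricted measurement can begin by applying $\mathcal C_b$, so $\E\,\eopt\to0$ for the true outputs as well. Our receiver never performs this truncation.

\textbf{Photon Budgets.} Replace each codeword that violates its constraint by the all-zero word. By the law of large numbers, the expected fraction of message tuples affected tends to zero, and $\eopt$ increases by at most that fraction. Hence there are admissible codes with $\eopt\to0$.

\textbf{Decoding.} Apply $G$ to the output of each channel use; if $\tau$ is already a product of thermal or vacuum states, take $G=I$. This leaves $\eopt$ unchanged and turns each received codeword into a displaced product of thermal states. Such a state is a Gaussian mixture of coherent states, so Corollary~\ref{cor:optical} applies.

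If $\tau$ is pure, the codewords are now coherent states and (\ref{eq:six}) gives $\eseq\to0$. In general, every received codeword has the spectrum of $\tau^{\otimes n}$. By Appendix~\ref{app:typ}, $\delta_K\to0$ for $K=\lfloor2^{n[H(\tau)+\gamma/2]}\rfloor$. With $\lambda=1$ and $t=\lceil2^{n[R+H(\tau)+\gamma]}\rceil$, all three terms in (\ref{eq:finite}) tend to zero.\ \rule{0.5em}{0.5em}

\end{document}
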